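\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition} \newtheorem{ex}[thm]{Example}

\title{The sharp Sobolev threshold for the boundary stabilization of ageing first-order port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

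\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We study first-order port-Hamiltonian systems whose energy density decreases in time, coupled to a nonlinear passive boundary controller. Under standard dissipation conditions on one endpoint and on the controller, we prove input-to-state stability whenever the space-time gradient of the density is square integrable, uniformly over time intervals of unit length. No subquadratic integrability condition suffices. We construct a smooth string that ages from one homogeneous state into another, with coefficients converging at any prescribed rate in $W^{1,p}$ for all $p<2$, and that keeps an arbitrarily large fraction of the energy of a smooth initial state forever, under every passive boundary controller starting from rest.
}
\end{abstract}

\section{Introduction}

The subject of this paper is the long-time behavior of non-autonomous port-Hamiltonian systems of first order,
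\begin{align} \label{eq:pH}
\partial_t x = P_1 \partial_\zeta (\cH x) + P_0 \cH x \qquad (t \ge 0, \ \zeta \in (a,b)).
\end{align}
Here $x(t,\zeta) \in \R^m$ is the state, $P_0$ and $P_1$ are constant matrices, and the energy density $\cH(t,\zeta)$ is a bounded, uniformly positive definite matrix function. We call the system \emph{ageing} if $\cH$ decreases in $t$. The model case is a string $\partial_t(\rho\, \partial_t w) = \partial_\zeta (T \partial_\zeta w)$ whose mass density $\rho$ increases and whose modulus $T$ decreases.
\smallskip

Schmid~\cite{Sc19} proved that an ageing system, coupled at the boundary to a nonlinear passive controller, is well-posed and uniformly globally stable, and he pointed to the role of this property as a step towards input-to-state stability. (Linear well-posedness results can be found in~\cite{ScWe10}, \cite{JaLa19}, \cite{Ku19}.) Uniform global stability, however, does not say that the controller removes any energy. We ask here when it does. There is reason to expect that this is always so: ageing never feeds energy into the system, so that parametric instability is excluded, and $\cH(t)$ converges to an autonomous limit. The available results are of two kinds.
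\begin{itemize}
\item For time-independent densities, dissipation at one endpoint yields exponential stability if $\cH$ is of class $C^1$~\cite{Vi09} or of bounded variation~\cite{CoZu95}, \cite{Sc22}. Input-to-state stability under nonlinear control is established in~\cite{ScZw21} and, for second-order systems, in~\cite{ElJaPr26}. For rougher densities, uniform decay can be lost~\cite{CaZu02}; see~\cite{KuWa26} for recent criteria. Even then, every single solution of the boundary-damped string tends to zero, because the resolvent is compact and there are no imaginary eigenvalues.
\item For time-dependent densities, the closest result we know of is the exponential stability theorem of Augner and Laasri~\cite{AuLa20} for linear boundary conditions. It relies on uniform pointwise bounds for the derivatives of $\cH$.
\end{itemize}
In terms of the integrability exponent $p$ of the derivatives of $\cH$, the autonomous theory thus reaches $p=1$ and the non-autonomous theory $p = \infty$. We show that the true threshold for ageing systems is $p=2$.
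\smallskip

Our first main result (Theorem~\ref{thm:ISS}) concerns the closed-loop systems of~\cite{Sc19} of first order, under dissipation conditions on the endpoint $b$ and on the controller of the kind used in~\cite{ScZw21}. It states that they are input-to-state stable, with exponentially decaying energy, provided that
\begin{align} \label{eq:H1}
\Gamma := \sup_{s \ge 0} \int_s^{s+1} \int_a^b |\nabla \cH|^2 \d \zeta \d t < \infty, \qquad \nabla := (\partial_t, \partial_\zeta).
\end{align}
Our second main result (Theorem~\ref{thm:trap}) shows that the square in~\eqref{eq:H1} cannot be replaced by any function of slower growth. What fails then is not just the uniformity of the decay, but convergence to zero itself. A homogeneous string can age smoothly, by an arbitrarily small amount, into another homogeneous string in such a way that nearly all the energy of a given solution stays in it forever. This happens although, with a boundary damper, the frozen strings are uniformly exponentially stable and the limit string comes to rest in finite time. For skew-symmetric $P_0$, the two results combine to a dichotomy (Corollary~\ref{cor:dichotomy}): under the above dissipation conditions, boundedness of $\norm{\nabla \cH(t,\cdot)}_{L^p}$ guarantees input-to-state stability for all smooth ageing densities if and only if $p \ge 2$ or $P_1$ is definite. We do not treat systems of higher order, and we do not know whether $\partial_t \cH$ can be omitted from~\eqref{eq:H1}.
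\smallskip

The exponent $2$ arises because energy can only be held back by converting right-moving waves into left-moving ones and vice versa, and the product of two such waves is square integrable in space-time. For the stability theorem, we combine the sideways energy method of~\cite{RaTa74}, \cite{CoZu95} with an interaction functional of the type introduced by Glimm~\cite{Gl65} and Bony~\cite{Bo87}. In the counterexample, a wave bounces between weak gratings that are written into the string and erased again. Each grating uses up some of the finite amount by which the string can age, but the less so the higher the frequency of the wave. The decisive point is that ageing, although it lowers all eigenfrequencies, can raise the frequency of a solution arbitrarily with almost no loss of energy, by cutting a pulse into thin slices and pulling them apart. Several ingredients have precedents. Static gratings trap waves in~\cite{CaZu02}, the resonant reflection of periodic wave trains is computed in~\cite{MaRo84}, and diverging characteristics underlie the examples of~\cite{HuSa68}. The exchange of energy between a short pulse and a long counter-propagating wave is familiar from Raman compression~\cite{MaShFi99}.
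\smallskip

Section~\ref{sect:prelim} fixes the setting and recalls what we need from~\cite{Sc19}. Sections~\ref{sect:pos} and~\ref{sect:neg} contain the stability theorem and the counterexample, and Section~\ref{sect:appl} gives the dichotomy along with applications to strings and beams.
\smallskip

We write $\R^+_0 := [0,\infty)$ and use the usual comparison classes $\mathcal{K}$, $\mathcal{K}_\infty$, $\mathcal{KL}$. In particular, $\mathcal{K}$ consists of the continuous strictly increasing functions on $\R^+_0$ that vanish at $0$. Euclidean norms and the associated matrix norms are denoted by $|\cdot|$, while $\norm{\cdot}$ and $\scprd{\cdot,\cdot}$ refer to $L^2$ in one variable. The value of a constant $C$ may change from line to line.

\section{Some preliminaries} \label{sect:prelim}

\subsection{Setting: open-loop system and controller}

Let $(a,b)$ be bounded, let $P_1 \in \R^{m \times m}$ be symmetric and invertible, and let $P_0 + P_0^\top \le 0$. The next two conditions are the assumptions of Section~5.2 of~\cite{Sc19} for systems of first order.

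\begin{cond} \label{cond:H}
The matrices $\cH(t,\zeta) \in \R^{m\times m}$ are symmetric, measurable in $\zeta$, and satisfy $\ul{m} \le \cH \le \ol{m}$ with constants $\ul{m}, \ol{m} \in (0,\infty)$. As a multiplication operator on $L^2((a,b),\R^m)$, $\cH(t)$ is twice strongly continuously differentiable in $t$ with $\dot{\cH}(t) \le 0$.
\end{cond}

We abbreviate $e := \cH x$ and $f|_\partial := (f(b),f(a)) \in \R^{2m}$. The boundary condition, the input $\ul{u}$ and the output $y$ of~\eqref{eq:pH} are given by
\begin{align} \label{eq:bc}
W_{B,1}\, e|_\partial = 0, \qquad \ul{u} = W_{B,2}\, e|_\partial, \qquad y = W_C\, e|_\partial.
\end{align}
The loop is closed by a controller with state $v = (v_1,v_2) \in \R^{m_c} \times \R^{m_c}$, subject to a disturbance $u$:
\begin{equation} \label{eq:controller}
\begin{gathered}
\dot{v}_1 = K_c v_2, \qquad \dot{v}_2 = -\nabla \mathcal{P}_c(v_1) - \mathcal{R}_c(t,K_c v_2) + B_c y, \\
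\ul{u} = u - B_c^\top K_c v_2 - S_c y.
\end{gathered}
\end{equation}

\begin{cond} \label{cond:passive}
\begin{itemize}
\item[(i)] The rows of $W_{B,1} \in \R^{(m-k)\times 2m}$ and $W_{B,2}, W_C \in \R^{k \times 2m}$, where $1 \le k \le m$, are jointly linearly independent, and
\begin{align*}
\scprd{f, P_1 f' + P_0 f} \le (W_{B,2} f|_\partial)^\top W_C f|_\partial
\end{align*}
for all $f \in H^1((a,b),\R^m)$ with $W_{B,1} f|_\partial = 0$.
\item[(ii)] $K_c$ and $S_c$ are symmetric and positive definite, and $B_c \in \R^{m_c \times k}$. The potential $\mathcal{P}_c$ is positive definite and radially unbounded, with locally Lipschitz gradient. The function $\mathcal{R}_c$ is locally Lipschitz with $\mathcal{R}_c(t,0) = 0$ and $w^\top \mathcal{R}_c(t,w) \ge 0$.
\end{itemize}
\end{cond}

\subsection{Solution concepts and well-posedness}

By a \emph{classical solution} of~\eqref{eq:pH} on an interval $\mathcal{I}$ we mean a function $x \in C^1(\mathcal{I},L^2)$ with $e \in C(\mathcal{I},H^1)$ that satisfies the equation. No boundary conditions are included in this notion. We put
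\begin{align*}
\norm{f}_t^2 := \scprd{\cH(t)f,f}, \qquad E(t) := \tfrac{1}{2} \norm{x(t)}_t^2, \qquad D(t) := -\langle \dot{\cH}(t)x(t),x(t) \rangle \ge 0.
\end{align*}
If $P_0$ is skew-symmetric and $\mathcal{I} = \R^+_0$, integration by parts gives
\begin{align} \label{eq:balance}
E(t) + \frac{1}{2}\int_0^t D = E(0) + S(t), \qquad S(t) := \frac{1}{2} \int_0^t \big[ e^\top P_1 e \big]_{\zeta=a}^{\zeta=b}.
\end{align}
Thus $S(t)$ is the net energy supplied through the boundary up to time $t$.
\smallskip

Under Conditions~\ref{cond:H} and~\ref{cond:passive}, the following is proved in Sections~4 and~5.2 of~\cite{Sc19}. (The conditions are invariant under forward time shifts, so the initial time $s \ge 0$ is arbitrary.) If $u \in C_c^2([s,\infty),\R^k)$, if $\cH(s)x(s) \in H^1$, and if the boundary relations in~\eqref{eq:bc}, \eqref{eq:controller} hold at time $s$, then the closed-loop system~\eqref{eq:pH}, \eqref{eq:bc}, \eqref{eq:controller} has a unique classical solution $(x,v)$ on $[s,\infty)$. Such data are dense in $X \times L^2_{\mathrm{loc}}$, where $X := L^2 \times \R^{2m_c}$, and the solution map extends continuously to a map from $X \times L^2_{\mathrm{loc}}$ into $C([s,\infty),X)$ with the topology of locally uniform convergence. Its values are the \emph{generalized solutions}.

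\subsection{Stability}

The total energy
\begin{align*}
V(t) := E(t) + \mathcal{P}_c(v_1(t)) + \tfrac{1}{2} v_2(t)^\top K_c v_2(t)
\end{align*}
lies between two fixed $\mathcal{K}_\infty$-functions of $\norm{(x,v)(t)}_X$. Along classical solutions, Condition~\ref{cond:passive}(i) and~\eqref{eq:controller} give
\begin{align} \label{eq:Vdot}
\dot{V} \le -\tfrac{1}{2} D + u^\top y - y^\top S_c y - (K_c v_2)^\top \mathcal{R}_c(t,K_c v_2).
\end{align}
We call the closed-loop system \emph{input-to-state stable} if there are $\beta \in \mathcal{KL}$ and $\gamma \in \mathcal{K}$ such that all generalized solutions, with any initial time $s \ge 0$, satisfy
\begin{align*}
\norm{(x,v)(t)}_X \le \beta\big(\norm{(x,v)(s)}_X, t-s\big) + \gamma\big(\norm{u}_{L^2(s,t)}\big) \qquad (t \ge s).
\end{align*}

\section{Densities with square-integrable gradient} \label{sect:pos}

\subsection{An observability estimate}

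Our first goal is to bound the energy by the trace at $b$ and by the energy lost through ageing. This requires the following regularity.

\begin{cond} \label{cond:H1}
$\cH \in H^1((0,t_0)\times(a,b))$ for every $t_0 > 0$, and~\eqref{eq:H1} holds.
\end{cond}

Under Conditions~\ref{cond:H} and~\ref{cond:H1}, $\dot{\cH}(t)$ is multiplication by $\partial_t \cH(t,\cdot) \le 0$ for almost every $t$. Hence $D = \int_a^b d \d\zeta$ with $d := -x^\top (\partial_t \cH) x \ge 0$. We split the energy into a left-moving and a right-moving part and show that derivatives of $\cH$ enter their balance laws only through $d$ and through mixed terms. No assumption on the multiplicities of the characteristic speeds is needed.

\begin{lm} \label{lm:split}
Suppose that Conditions~\ref{cond:H} and~\ref{cond:H1} hold and that $x$ is a classical solution of~\eqref{eq:pH} on a compact interval $\mathcal{I}$. Then there are non-negative functions $h_\pm, j_\pm \in (H^1 \cap L^\infty)(\mathcal{I} \times (a,b))$ with
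\begin{align} \label{eq:comparable}
\Lambda^{-1} j_\pm \le h_\pm \le \Lambda j_\pm, \qquad \Lambda^{-1}|e|^2 \le j_+ + j_- \le \Lambda |e|^2,
\end{align}
such that $f_\pm := \partial_\zeta j_\pm \mp \partial_t h_\pm$ satisfy
\begin{align} \label{eq:f}
|f_+| + |f_-| \le \Lambda \big( d + j_+ + j_- + |\nabla \cH| \sqrt{j_+ j_-} \big).
\end{align}
The constant $\Lambda \ge 1$ depends only on $P_0, P_1, \ul{m}, \ol{m}$. If $P_1$ is definite, then $j_+ j_- = 0$.
\end{lm}

\begin{proof}
Let $N := \cH^{-1}$. The matrix $\cH P_1$ is self-adjoint for the scalar product defined by $N$, and the moduli of its eigenvalues lie in $[\ul{m}/|P_1^{-1}|, \ol{m}|P_1|]$. Let $\Pi_+$ and $\Pi_-$ be its spectral projections for the positive and the negative eigenvalues. By the Riesz formula they are smooth functions of the matrix $\cH$. So $N, \Pi_\pm \in H^1 \cap L^\infty$ and $|\nabla N| + |\nabla \Pi_\pm| \le C |\nabla \cH|$. Moreover,
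\begin{align} \label{eq:proj}
N \Pi_\pm = \Pi_\pm^\top N, \qquad P_1 \Pi_\pm = \Pi_\pm^\top P_1, \qquad \Pi_\pm (\partial \Pi_\pm) \Pi_\pm = 0 \quad (\partial \in \{\partial_t,\partial_\zeta\}),
\end{align}
where the last identity comes from differentiating $\Pi_\pm^2 = \Pi_\pm$. Define
\begin{align*}
e_\pm := \Pi_\pm e, \qquad h_\pm := e_\pm^\top N e_\pm, \qquad j_\pm := \pm\, e_\pm^\top P_1 e_\pm.
\end{align*}
Since $e \in C^1(\mathcal{I},L^2) \cap C(\mathcal{I},H^1)$, these functions belong to the algebra $H^1 \cap L^\infty$. Both $h_\pm$ and $j_\pm$ are comparable to $|e_\pm|^2$, which gives~\eqref{eq:comparable}. If $P_1$ is definite, one of the projections vanishes.

Equation~\eqref{eq:pH} reads $N \partial_t e - P_1 \partial_\zeta e = P_0 e - (\partial_t N) e$. Together with~\eqref{eq:proj}, this yields
\begin{align*}
\mp f_\pm &= \partial_t (e_\pm^\top N e_\pm) - \partial_\zeta (e_\pm^\top P_1 e_\pm) \\
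&= e_\pm^\top (\partial_t N) e_\pm + 2 e_\pm^\top (N \partial_t e - P_1 \partial_\zeta e) + 2 e_\pm^\top (N \partial_t \Pi_\pm - P_1 \partial_\zeta \Pi_\pm) e_\mp \\
&= - e_\pm^\top (\partial_t N) e_\pm + 2 e_\pm^\top P_0 e + 2 e_\pm^\top (N \partial_t \Pi_\pm - P_1 \partial_\zeta \Pi_\pm - \partial_t N) e_\mp.
\end{align*}
The last two terms are bounded as required. For the first one we use the ageing assumption. Since $\partial_t N = -N (\partial_t \cH) N \ge 0$, both numbers $e_\pm^\top (\partial_t N) e_\pm$ are non-negative, and their sum is $d - 2 e_+^\top (\partial_t N) e_-$. This proves~\eqref{eq:f}.
\end{proof}

The mixed term in~\eqref{eq:f} will be handled by the following version of the Glimm--Bony estimate.

\begin{lm} \label{lm:interaction}
Let $\Sigma := \R \times (\zeta_1,\zeta_2)$, let $H_\pm, J_\pm \in H^1(\Sigma)$ be non-negative with bounded support, and put $F_\pm := \partial_\zeta J_\pm \mp \partial_t H_\pm$. If $\int_\R J_\pm \d t \le L$ for all $\zeta \in [\zeta_1,\zeta_2]$ and $\iint_\Sigma (|F_+| + |F_-|) \le L$, then
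\begin{align*}
\iint_\Sigma (H_+ J_- + J_+ H_-) \le 2L^2.
\end{align*}
\end{lm}

\begin{proof}
The function $U(t,\zeta) := \int_{-\infty}^t J_+(t',\zeta) \d t'$ takes values in $[0,L]$ and satisfies $\partial_\zeta U = H_+ + \int_{-\infty}^t F_+$. Hence $\int_\R U J_- \d t$ takes values in $[0,L^2]$ and is absolutely continuous in $\zeta$. An integration by parts in $t$ shows that
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d} \zeta} \int_\R U J_- \d t = \int_\R (H_+ J_- + J_+ H_-) \d t + \int_\R \Big( J_- \int_{-\infty}^t F_+ + U F_- \Big) \d t.
\end{align*}
The modulus of the last integral is at most $L \int_\R (|F_+| + |F_-|) \d t$. It remains to integrate over $\zeta$.
\end{proof}

\begin{thm} \label{thm:obs}
Suppose that Conditions~\ref{cond:H} and~\ref{cond:H1} hold. There are $\tau \ge 3$ and $C$, depending only on $P_0, P_1, \ul{m}, \ol{m}, b-a$ and $\Gamma$, such that every classical solution of~\eqref{eq:pH} on an interval $\mathcal{I} = [s,s+\tau] \subset \R^+_0$ satisfies
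\begin{align} \label{eq:obs}
\int_{\mathcal{I}_0} E(t) \d t \le C \int_{\mathcal{I}} \big( |e(t,b)|^2 + D(t) \big) \d t,
\end{align}
where $\mathcal{I}_0$ is the interval of length $1$ concentric with $\mathcal{I}$. If $P_1$ is definite, the bound~\eqref{eq:H1} is not needed.
\end{thm}

\begin{proof}
We first localize. Let $\tau := 2\Lambda(b-a) + 3$, let $t_0$ be the midpoint of $\mathcal{I}$, and set
\begin{align*}
\chi(t,\zeta) := \min\big\{ 1, \big( \tau/2 - |t-t_0| - \Lambda(b-\zeta) \big)_+ \big\}.
\end{align*}
This Lipschitz function vanishes for $t$ outside the interior of $\mathcal{I}$, equals $1$ for $t \in \mathcal{I}_0$, and satisfies $\partial_\zeta \chi = \Lambda |\partial_t \chi|$. For $H_\pm := \chi h_\pm$ and $J_\pm := \chi j_\pm$, extended by zero, \eqref{eq:comparable} gives
\begin{align} \label{eq:F}
F_\pm := \partial_\zeta J_\pm \mp \partial_t H_\pm = k_\pm + \chi f_\pm, \qquad k_\pm := j_\pm \partial_\zeta \chi \mp h_\pm \partial_t \chi \ge 0.
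\end{align}
The function $M(\zeta) := \int_\R (J_+ + J_-) \d t$ is absolutely continuous, and $M(b) \le \Lambda \int_{\mathcal{I}} |e(t,b)|^2 \d t$.
\smallskip

Next we estimate $M$ across a strip $\Sigma = \R \times (\zeta_1,\zeta_2)$. Put
\begin{align*}
R := \iint_\Sigma \chi (|f_+| + |f_-|), \qquad L := M(\zeta_2) + 2R.
\end{align*}
Integration of~\eqref{eq:F} yields
\begin{align*}
M(\zeta) + \int_\zeta^{\zeta_2} \int_\R (k_+ + k_-) \le M(\zeta_2) + R \qquad (\zeta \in [\zeta_1,\zeta_2]).
\end{align*}
Therefore $M \le L$ on $[\zeta_1,\zeta_2]$ and $\iint_\Sigma (|F_+|+|F_-|) \le L$. By Lemma~\ref{lm:interaction} and~\eqref{eq:comparable}, $\iint_\Sigma \chi^2 j_+ j_- \le \Lambda L^2$. So~\eqref{eq:f} and the Cauchy--Schwarz inequality give
\begin{align} \label{eq:R}
R \le \Lambda \int_{\mathcal{I}} D + \Lambda^2 \Big( \zeta_2 - \zeta_1 + \norm{\nabla \cH}_{L^2(\mathcal{I} \times (\zeta_1,\zeta_2))} \Big) L.
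\end{align}
If the bracket is at most $1/(4\Lambda^2)$, we can absorb the last term and obtain
\begin{align} \label{eq:strip}
\sup_{[\zeta_1,\zeta_2]} M \le L \le 2 M(\zeta_2) + 4\Lambda \int_{\mathcal{I}} D.
\end{align}

Finally, the continuous increasing function $\zeta \mapsto \zeta + \int_a^\zeta \int_{\mathcal{I}} |\nabla \cH|^2$ has total increment at most $b-a+(\tau+1)\Gamma$. We divide $(a,b)$ into intervals on which its increment is at most $(8\Lambda^2)^{-2}$. Their number can be bounded independently of $s$, and~\eqref{eq:strip} applies to each of them. Going from right to left, we find $\sup_{[a,b]} M \le C (M(b) + \int_{\mathcal{I}} D)$. As $\int_{\mathcal{I}_0} E \le C \int_a^b M$, this proves~\eqref{eq:obs}. If $P_1$ is definite, the term with $\nabla \cH$ is absent from~\eqref{eq:R}, and intervals of a fixed length will do.
\end{proof}

\subsection{Input-to-state stability}

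To pass to the closed loop, we need the dissipation to control the trace at $b$ and the state of the controller.

\begin{cond} \label{cond:diss}
There is a constant $c > 0$ such that
\begin{itemize}
\item[(i)] $c|f(b)|^2 \le |W_{B,2} f|_\partial|^2 + |W_C f|_\partial|^2$ for all $f \in H^1((a,b),\R^m)$ with $W_{B,1} f|_\partial = 0$,
\item[(ii)] $w^\top \nabla \mathcal{P}_c(w) \ge c (\mathcal{P}_c(w) + |w|^2)$ and $w^\top \mathcal{R}_c(t,w) \ge c (|w|^2 + |\mathcal{R}_c(t,w)|^2)$ for all $w \in \R^{m_c}$ and $t \ge 0$.
\end{itemize}
\end{cond}

\begin{thm} \label{thm:ISS}
Under Conditions~\ref{cond:H}, \ref{cond:passive}, \ref{cond:H1} and~\ref{cond:diss}, there are $C, \omega_0 > 0$ such that every generalized solution of the closed-loop system with initial time $s \ge 0$ satisfies
\begin{align} \label{eq:ISS}
V(t) \le C \mathrm{e}^{-\omega_0(t-s)} V(s) + C \int_s^t \mathrm{e}^{-\omega_0(t-t')} |u(t')|^2 \d t' \qquad (t \ge s).
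\end{align}
In particular, the system is input-to-state stable. If $P_1$ is definite, the bound~\eqref{eq:H1} is not needed.
\end{thm}

\begin{proof}
By density and continuity, it suffices to consider classical solutions. With
\begin{align*}
\Delta := D + |y|^2 + |v_2|^2 + |\mathcal{R}_c(t,K_c v_2)|^2,
\end{align*}
it follows from~\eqref{eq:Vdot} and Condition~\ref{cond:diss}(ii) that, for some $c_1 > 0$,
\begin{align} \label{eq:Vdot2}
\dot{V} \le C|u|^2 - c_1 \Delta.
\end{align}
Let $s' \ge s$, and let $\mathcal{I} = [s',s'+\tau]$ and $\mathcal{I}_0$ be as in Theorem~\ref{thm:obs}. Condition~\ref{cond:diss}(i) and~\eqref{eq:controller} give $|e(\cdot,b)|^2 \le C(|u|^2 + \Delta)$, whence $\int_{\mathcal{I}_0} E \le C \int_{\mathcal{I}} (|u|^2 + \Delta)$.

For the controller, choose a function $\vartheta: \mathcal{I} \to [0,1]$ with Lipschitz constant $1$ that equals $1$ on $\mathcal{I}_0$ and vanishes at the ends of $\mathcal{I}$. We multiply the identity
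\begin{align*}
v_1^\top \nabla \mathcal{P}_c(v_1) = -\frac{\mathrm{d}}{\mathrm{d} t} (v_1^\top v_2) + v_2^\top K_c v_2 + v_1^\top \big(B_c y - \mathcal{R}_c(t,K_c v_2)\big)
\end{align*}
by $\vartheta^2$ and integrate by parts to get
\begin{align*}
c \int_{\mathcal{I}} \vartheta^2 \big( \mathcal{P}_c(v_1) + |v_1|^2 \big) \le C \int_{\mathcal{I}} \big( \vartheta |v_1| \Delta^{1/2} + \Delta \big).
\end{align*}
By Young's inequality, $\int_{\mathcal{I}_0} \mathcal{P}_c(v_1) \le C \int_{\mathcal{I}} \Delta$. Using~\eqref{eq:Vdot2} in the first and last step, we conclude that
\begin{align*}
V(s'+\tau) \le \int_{\mathcal{I}_0} V + C\int_{\mathcal{I}} |u|^2 \le C \int_{\mathcal{I}} (|u|^2 + \Delta) \le C_1 \big( V(s') - V(s'+\tau) \big) + C \int_{\mathcal{I}} |u|^2.
\end{align*}
Hence $V(s'+\tau) \le \mathrm{e}^{-\omega_0 \tau} V(s') + C \int_{\mathcal{I}} |u|^2$ with $\mathrm{e}^{-\omega_0\tau} := C_1/(1+C_1)$. Iterating this, and applying~\eqref{eq:Vdot2} on the remaining interval of length less than $\tau$, we arrive at~\eqref{eq:ISS}. Input-to-state stability follows from the $\mathcal{K}_\infty$-bounds for $V$.
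\end{proof}

\section{Densities with subquadratically integrable gradient} \label{sect:neg}

Throughout this section, \eqref{eq:pH} is the string equation for $x = (\rho\, \partial_t w, \partial_\zeta w)$, that is,
\begin{align} \label{eq:string}
P_1 = \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix}, \qquad P_0 = 0, \qquad \cH = \diag(1/\rho, T).
\end{align}

\begin{thm} \label{thm:trap}
Let $\eps \in (0,1)$, let $\delta: \R^+_0 \to (0,\infty)$ be decreasing, and let $\Phi, \omega \in \mathcal{K}$ satisfy
\begin{align} \label{eq:Phi}
\lim_{r \to \infty} \Phi(r)/r^2 = 0, \qquad \lim_{r \to 0} \omega(r)/r = \infty.
\end{align}
Then there are a diagonal density $\cH \in C^\infty(\R^+_0 \times [a,b])$, a number $\lambda_\infty \in [1-\eps,1]$ and a state $x_0 \in C_c^\infty((a,b),\R^2)$ with $\norm{x_0} = 1$ such that the following holds.
\begin{itemize}
\item[(i)] $\cH(0,\cdot) = I$, $\partial_t \cH \le 0$, and $0 \le \cH(t,\zeta) - \lambda_\infty I \le \delta(t)$ for all $t, \zeta$.
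\item[(ii)] For all $t, \zeta, \zeta'$,
\begin{align*}
\int_a^b \Phi(|\nabla \cH(t,\cdot)|) \le \delta(t), \qquad |\cH(t,\zeta) - \cH(t,\zeta')| \le \delta(t)\, \omega(|\zeta - \zeta'|).
\end{align*}
\item[(iii)] Every classical solution of~\eqref{eq:pH}, \eqref{eq:string} on $\R^+_0$ with $x(0) = x_0$ and $\sup_{t} S(t) \le E(0)/\eps$ satisfies
\begin{align*}
E(t) \ge (1-\eps) E(0) \qquad (t \ge 0).
\end{align*}
\end{itemize}
\end{thm}

No particular boundary condition is imposed in~(iii). Passive controllers starting with zero stored energy, at one or both ends, give $S \le 0$. Active controllers are covered too, as long as they supply at most $1/\eps$ times the initial energy. By linearity, (iii) also holds for all multiples of $x_0$.
\smallskip

A translation in $\zeta$ and a common dilation of $t$ and $\zeta$ preserve the equation and merely replace $\delta, \Phi, \omega$ by other functions of the same kind. We therefore assume that $[-10,10] \subset (a,b)$.

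\subsection{Approximate solutions}

Let $\cH$ be smooth. An \emph{approximate solution} on a closed time interval is a function $x^*$ that vanishes for $|\zeta| > 10$, is right-continuous in $t$, and is smooth apart from jumps at a locally finite set of times $t_j$, each piece being smooth up to its endpoints. Its \emph{defect} is
\begin{align*}
\int \norm{R(t)} \d t + \sum_j \norm{x^*(t_j) - x^*(t_j-)}, \qquad R := \partial_t x^* - P_1 \partial_\zeta (\cH x^*).
\end{align*}
It suffices to construct an approximate solution that keeps its energy, as we show first.

\begin{lm} \label{lm:persist}
Let $\cH$ be smooth with $0 < \cH \le I$ and $\partial_t \cH \le 0$. Let $x^*$ be an approximate solution on $\R^+_0$ with defect at most $\eta \le 1$, with $\norm{x^*(0)}_0 = 1$ and $\limsup_{t\to\infty} \norm{x^*(t)}_t \ge 1-\eta$. If $x$ is a classical solution with $x(0) = x^*(0)$ and $1 + 2S(t) \le L^2$ for all $t$, where $L \ge 1$, then
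\begin{align*}
\norm{x(t)}_t \ge (1 - 4L\sqrt{\eta})/(1+\eta) \qquad (t \ge 0).
\end{align*}
\end{lm}

\begin{proof}
Put $D^* := -\langle \dot{\cH}x^*,x^* \rangle$. Since $x^*$ vanishes near the boundary, we have between the jumps
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d} t} \norm{x^*}_t^2 = -D^* + 2\scprd{\cH x^*,R}, \qquad \frac{\mathrm{d}}{\mathrm{d} t} \scprd{\cH x,x^*} = \langle \dot{\cH} x,x^* \rangle + \scprd{\cH x,R}.
\end{align*}
Note that $\norm{\cdot}_t \le \norm{\cdot}$. With the jumps taken into account, the first identity gives $\norm{x^*(t)}_t \le 1+\eta$, and then
\begin{align*}
\int_0^\infty D^* \le 1 - (1-\eta)^2 + 2(1+\eta)\eta \le 5\eta.
\end{align*}
By~\eqref{eq:balance}, $\norm{x(t)}_t \le L$ and $\int_0^\infty D \le L^2$. As $-\dot{\cH} \ge 0$, we have $|\langle \dot{\cH}x,x^* \rangle| \le \sqrt{D D^*}$. So the second identity yields
\begin{align*}
(1+\eta) \norm{x(t)}_t \ge \scprd{\cH(t)x(t),x^*(t)} \ge 1 - L\sqrt{5\eta} - L\eta \ge 1 - 4L\sqrt{\eta},
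\end{align*}
which is the assertion.
\end{proof}

We build approximate solutions from a right-moving wave $A$ and a left-moving wave $B$. For smooth functions $n > 0$ and $z$, let
\begin{align} \label{eq:riemann}
\cH = \frac{1}{n} \diag(\mathrm{e}^{-2z}, \mathrm{e}^{2z}), \qquad x^* = \frac{n}{\sqrt{2}} \big( \mathrm{e}^{z}(A+B),\ \mathrm{e}^{-z}(B-A) \big).
\end{align}
Thus $1/n$ is the wave speed and $\mathrm{e}^{2z}$ the impedance. Differentiation shows that
\begin{equation} \label{eq:residual}
\begin{gathered}
R = \tfrac{1}{\sqrt{2}} \big( \mathrm{e}^{z}(R_A+R_B),\ \mathrm{e}^{-z}(R_B-R_A) \big), \\
R_A := \partial_t(nA) + \partial_\zeta A - (\partial_\zeta z - n \partial_t z) B, \\
R_B := \partial_t(nB) - \partial_\zeta B + (\partial_\zeta z + n \partial_t z) A.
\end{gathered}
\end{equation}
Where $\cH = I$, the map $(A,B) \mapsto x^*$ is orthogonal. For the rest of this section,
\begin{align*}
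s := t - \zeta \qquad \text{and} \qquad r := t + \zeta
\end{align*}
denote the characteristic coordinates of the homogeneous string.

\subsection{Slicing and reflecting a pulse}

The first building block multiplies a narrow pulse by a rapidly oscillating factor. The bounds on the coefficients do not depend on the period $h$ of that factor.

\begin{lm} \label{lm:slice}
Let $\mu \in C^\infty(\R)$ be $1$-periodic with $0 < \mu \le 1$ and $\mu = 1$ near $0$, and let $\bar{\mu} := \int_0^1 \mu$. There is a constant $C_\mu$ with the following property. Whenever $0 < W \le 1/2$, $W/h \in \N$ and $\phi \in C_c^\infty((-\bar{\mu}W,\bar{\mu}W))$, there are $n, A \in C^\infty(\R^2)$ such that
\begin{itemize}
\item[(i)] $n-1$ has compact support in $(0,5) \times [2,3]$, and
\begin{align*}
|n-1| \le C_\mu W, \qquad \partial_t n \ge -C_\mu W, \qquad |\nabla n| \le C_\mu \big( W + 1_{\{|s| \le W\}} \big),
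\end{align*}
\item[(ii)] $\partial_t(nA) + \partial_\zeta A = 0$, and $A = 0$ for $|s| > W$,
\item[(iii)] $A = \phi(s)$ at $t = 0$, and $|A - \mu(s/h)\phi(\bar{\mu}s)| \le h \norm{\phi'}_\infty$ at $t=5$.
\end{itemize}
\end{lm}

\begin{proof}
Define a smooth diffeomorphism $\Psi$ of $\R$ by $\Psi(0) = 0$, $\Psi'(s) = \mu(s/h)$ for $|s| \le W$, and $\Psi'(s) = 1$ otherwise. Then $\Psi(\pm W) = \pm\bar{\mu}W$ and $|\Psi(s) - \bar{\mu}s| \le h$ for $|s| \le W$. The function $\sigma := \Psi^{-1} - \mathrm{id}$ satisfies
\begin{align*}
|\sigma| \le W, \qquad 0 \le \sigma' \le 1/\min\mu, \qquad \sigma'(\xi) = 0 \quad (|\xi| \ge \bar{\mu}W).
\end{align*}
Fix a smooth increasing function $\theta$ with $\theta = 0$ on $(-\infty,2]$ and $\theta = 1$ on $[3,\infty)$. Fix also $\chi \in C_c^\infty((0,5),[0,1])$ with $\chi = 1$ on $[1,4]$. The equation
\begin{align*}
t - \zeta = \xi + \theta(\zeta) \sigma(\xi)
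\end{align*}
defines a smooth function $\xi(t,\zeta)$ with
\begin{align*}
\partial_t \xi = (1+\theta\sigma'(\xi))^{-1} \in (0,1], \qquad \partial_\zeta \xi = -(1+\theta'\sigma(\xi))\, \partial_t \xi.
\end{align*}
Since $s$ is a convex combination of $\xi$ and $\Psi^{-1}(\xi)$, the inequality $|\xi| \le \bar{\mu}W$ implies $|s| \le W$. Now set
\begin{align*}
n := 1 + \chi(t)\theta'(\zeta)\sigma(\xi), \qquad A := \phi(\xi)\, \partial_t \xi.
\end{align*}
We have $\partial_t n = \chi'\theta'\sigma + \chi\theta'\sigma' \partial_t \xi$ and $\partial_\zeta n = \chi\theta''\sigma + \chi\theta'\sigma' \partial_\zeta \xi$. The second term of $\partial_t n$ is non-negative, and (i) follows. If $|s| \le W$, then $\chi\theta' = \theta'$. Therefore $nA = -\phi(\xi)\, \partial_\zeta \xi$ everywhere, which proves~(ii). For $|s| \le W$, finally, we have $\xi = s$ near $t=0$ and $\xi = \Psi(s)$ near $t=5$, while for $|s| > W$ all functions in~(iii) vanish. This gives~(iii).
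\end{proof}

The second building block transfers energy between oscillating waves that travel in opposite directions. Their envelopes $\phi$ and $\gamma$ are arbitrary.

\begin{lm} \label{lm:mirror}
Let $\psi$ be a real $1$-periodic trigonometric polynomial with mean zero, let $\phi, \gamma \in C_c^\infty(\R)$, and let $\Theta \in C^\infty(\R)$ have bounded derivative. Put
\begin{align*}
\kappa := \int_{-\infty}^s \phi^2 + \int_{-\infty}^r \gamma^2, \qquad \alpha := \phi(s) \cos \Theta(\kappa), \qquad \beta := \gamma(r) \sin \Theta(\kappa),
\end{align*}
and $n := 1$. For $0 < h \le 1$ there are $z, A, B \in C^\infty(\R^2)$ such that the functions
\begin{align*}
z, \quad \partial_t z, \quad A - \alpha\, \psi(s/h), \quad B - \beta\, \psi(r/h), \quad R_A, \quad R_B
\end{align*}
vanish outside the compact set $\{ s \in \supp\phi,\ r \in \supp\gamma \}$ and are uniformly $O(h)$. Moreover,
\begin{align} \label{eq:grating}
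|\partial_\zeta z| \le C_\psi \norm{\Theta'}_\infty \norm{\gamma}_\infty |\phi(s)| + O(h),
\end{align}
where $C_\psi$ depends only on $\psi$. (The constants in $O(h)$ may depend on all the data except $h$.)
\end{lm}

\begin{proof}
With $Q := -\phi(s)\gamma(r)\Theta'(\kappa)$, we have the exact identities
\begin{align*}
\partial_r \alpha = Q\beta, \qquad \partial_s \beta = -Q\alpha.
\end{align*}
Let $K$ be the degree of $\psi$, let $g(\sigma) := 2\sum_{j=1}^K \cos(2\pi j \sigma)$, and let $G$ be a periodic primitive of $g$. As $\psi$ has mean zero, $\int_0^1 g(\sigma_2-\sigma_1)\psi(\sigma_2) \d\sigma_2 = \psi(\sigma_1)$. So there is a real trigonometric polynomial $\ell$ in two variables with
\begin{align*}
\partial_{2} \ell(\sigma_1,\sigma_2) = g(\sigma_2-\sigma_1)\psi(\sigma_2) - \psi(\sigma_1).
\end{align*}
We define $z := h\, Q\, G((r-s)/h)$ and
\begin{align*}
A := \alpha\, \psi(s/h) + h\, Q\beta\, \ell(s/h,r/h), \qquad B := \beta\, \psi(r/h) - h\, Q\alpha\, \ell(r/h,s/h).
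\end{align*}
Since $r - s = 2\zeta$, we get $\partial_t z = O(h)$, and~\eqref{eq:grating} holds with $C_\psi = 2\norm{g}_\infty$. Write $g_h := g((r-s)/h)$ and recall that $g$ is even. Up to terms that are $O(h)$ and supported in $\supp Q$,
\begin{align*}
\partial_r z = -\partial_s z = Q g_h, \qquad \partial_r A = Q g_h \beta\, \psi(r/h), \qquad \partial_s B = -Q g_h \alpha\, \psi(s/h).
\end{align*}
For $n=1$, \eqref{eq:residual} reads $R_A = 2(\partial_r A + B\, \partial_s z)$ and $R_B = 2(\partial_s B + A\, \partial_r z)$. In both expressions the leading terms cancel.
\end{proof}

\subsection{One round trip}

One slicing and two reflections bring a pulse back to its starting point. By a \emph{pulse of width $w$} we mean a function $\phi \in C_c^\infty((-w,w))$ with $\norm{\phi} = 1$. We denote by $[\phi]$ the state that corresponds to $(A,B) = (\phi(-\zeta),0)$ under~\eqref{eq:riemann} with $\cH = I$. The next lemma can be iterated because its hypothesis involves only the width of the pulse, and not its derivatives.

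\begin{lm} \label{lm:cycle}
Let $\Phi, \omega \in \mathcal{K}$ satisfy~\eqref{eq:Phi} and let $0 < \eta \le 1/4$. There is a $w > 0$ such that, for every pulse $\phi$ of width $w$ and every $\hat{w} > 0$, there are a pulse $\hat{\phi}$ of width $\hat{w}$ and a smooth diagonal density $\cH$ on $[0,18] \times [a,b]$ with the following properties.
\begin{itemize}
\item[(i)] $\cH = I$ near $t=0$ and near $t=18$, and for all $t, \zeta, \zeta'$
\begin{gather*}
|\cH - I| \le \eta, \qquad \partial_t \cH \le \eta I, \\
\int_a^b \Phi(|\nabla\cH(t,\cdot)|) \le \eta, \qquad |\cH(t,\zeta) - \cH(t,\zeta')| \le \eta\, \omega(|\zeta-\zeta'|).
\end{gather*}
\item[(ii)] There is an approximate solution on $[0,18]$ with $x^*(0) = [\phi]$, $x^*(18) = [\hat{\phi}]$ and defect at most $7\eta$.
\end{itemize}
\end{lm}

\begin{proof}
We use three elementary facts.
\begin{itemize}
\item[(a)] If $f \in L^2(\R)$ and $\psi$ is continuous and $1$-periodic, then $\norm{f \psi(\cdot/h)} \to \norm{f} \norm{\psi}_{L^2(0,1)}$ as $h \to 0$.
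\item[(b)] For fixed $C$, we have $\int_\R \Phi(C|f|) \to 0$ as $W \to 0$, uniformly over all pulses $f$ of width $W$. Indeed, for every $q_0 > 0$ the integral is at most $2W\Phi(q_0) + C^2 \sup_{q \ge q_0} \Phi(q)/q^2$.
\item[(c)] If functions $f$ tend to zero uniformly and have a common Lipschitz constant, then $\sup_{\zeta \ne \zeta'} |f(\zeta)-f(\zeta')|/\omega(|\zeta-\zeta'|) \to 0$. This follows from~\eqref{eq:Phi} on treating small and large $|\zeta - \zeta'|$ separately.
\end{itemize}

As a first step, we fix the objects that depend only on $\eta$. Approximating the periodized indicator function of a short interval around $0$, we find $\mu$ as in Lemma~\ref{lm:slice} with
\begin{align*}
\bar{\mu} \le \eta^2, \qquad \int_0^1 \mu^2 \ge (1-\eta)^2 \bar{\mu}.
\end{align*}
The function $\psi_0 := \mu/\sqrt{\bar{\mu}}$ has $L^2(0,1)$-norm in $[1-\eta,1]$, while its mean is only $\sqrt{\bar{\mu}} \le \eta$. Subtracting the mean and normalizing changes it by at most $3\eta$. Hence there is a real trigonometric polynomial $\psi$ with
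\begin{align} \label{eq:psi}
\int_0^1 \psi = 0, \qquad \norm{\psi}_{L^2(0,1)} = 1, \qquad \norm{\psi-\psi_0}_{L^2(0,1)} \le 4\eta.
\end{align}
We also fix $\gamma \in C_c^\infty((13,15))$ with $\norm{\gamma} = 1$, and a smooth increasing $\Theta$ with $\Theta = 0$ on $(-\infty,1]$ and $\Theta = \pi/2$ on $[1+\eta^2,\infty)$.
\smallskip

As a second step, we carry out the construction for parameters $W$ and $h$ with $W \le 1/2$, $C_\mu W \le 1/2$ and $W/h \in \N$. Let $w := \bar{\mu}W$ and let $\phi$ be a pulse of width $w$. Then $\phi_1 := \sqrt{\bar{\mu}}\, \phi(\bar{\mu}\,\cdot)$ is a pulse of width $W$. Let $\phi_2$ be any pulse of width $\min\{W,\hat{w}\}$. We define $\cH$ and $x^*$ through~\eqref{eq:riemann} in three stages. Below, $o(1)$ refers to $h \to 0$ with everything else fixed.

\emph{For $0 \le t < 5$}, we take $n$ and $A$ from Lemma~\ref{lm:slice}, and $z = B = 0$. Then $R = 0$ and $x^*(0) = [\phi]$. At $t = 5-$ we have $A = \phi_1(s)\psi_0(s/h) + O(h)$, with support in $|s| \le W$. By~(a) and~\eqref{eq:psi}, the $L^2$-distance of $(A,B)$ from $(\phi_1(s)\psi(s/h),0)$ is at most $4\eta + o(1)$.

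\emph{For $5 \le t < 9$}, we apply Lemma~\ref{lm:mirror} to $\psi, \phi_1, \gamma, \Theta$. The compact set in that lemma lies in $6 < t < 8$. At $t=5$, we have $r < 13$ on the support of $\phi_1(s)$ and $s < -1$ on the support of $\gamma(r)$. So $\kappa \le 1$ on both supports, and $(A,B) = (\phi_1(s)\psi(s/h),0)$. At $t=9$, we have $r > 15$ on the first support and $s > 1$ on the second. Substituting $\kappa$ as the variable of integration, we find at that time
\begin{align*}
\norm{\alpha}^2 = \int_1^2 \cos^2\Theta(\kappa) \d\kappa \le \eta^2, \qquad \norm{\beta - \gamma(r)}^2 = \int_1^2 (1-\sin\Theta(\kappa))^2 \d\kappa \le \eta^2.
\end{align*}
By~(a), the distance of $(A,B)$ at $t=9-$ from $(0,\gamma(r)\psi(r/h))$ is at most $\sqrt{2}\eta + o(1)$.

\emph{For $9 \le t < 18$}, we apply Lemma~\ref{lm:mirror} to $\psi$, $\phi_2(\cdot - 18)$, $\gamma$ and $\pi/2 - \Theta$. The compact set now lies in $15 < t < 17$. At $t=9$, we have $r < 13$ on the support of $\phi_2(s-18)$ and $s < 17$ on the support of $\gamma(r)$, so that $(A,B) = (0,\gamma(r)\psi(r/h))$. At $t=18$, we have $r > 15$ on the first support and $s > 19$ on the second. The same computation as before shows that the distance of $(A,B)$ at $t=18-$ from $(\phi_2(s-18)\psi(s/h),0)$ is at most $\sqrt{2}\eta + o(1)$.

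Finally, let $\hat{\phi}$ be the normalization of $\phi_2\, \psi((\cdot+18)/h)$, whose norm is $1 + o(1)$, and put $x^*(18) := [\hat{\phi}]$. In all three stages $x^*$ vanishes for $|\zeta| > 10$. Also, $\cH = I$ near $t = 0, 5, 9, 18$, so that $\cH$ is smooth. The defect is at most $(4+2\sqrt{2})\eta + o(1)$.
\smallskip

As a third step, we choose $W$ and then $h$. Let $C$ denote constants that depend only on the objects of the first step. In the first stage $\cH = n^{-1}I$, and Lemma~\ref{lm:slice}(i) gives
\begin{align*}
|\cH - I| \le CW, \quad \partial_t \cH \le CW I, \quad |\nabla\cH| \le C, \quad \int_a^b \Phi(|\nabla\cH|) \le 2W\Phi(C) + \Phi(CW).
\end{align*}
In view of~(c), the bounds in~(i) hold in this stage for all small $W$, whatever $h$ and $\phi$ are. In the other two stages, $\cH - I$ and $\partial_t \cH$ are $O(h)$, and $\nabla\cH$ stays bounded as $h \to 0$. By~\eqref{eq:grating} and the continuity of $\Phi$,
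\begin{align*}
\limsup_{h \to 0} \sup_{5 \le t \le 18} \int_a^b \Phi(|\nabla\cH(t,\cdot)|) \le \max_{i=1,2} \int_\R \Phi(C|\phi_i|).
\end{align*}
By~(b), the right-hand side is at most $\eta/2$ for all small $W$, whatever $\phi$ and $\phi_2$ are. We fix such a $W$, and with it $w$, independently of $\phi$ and $\hat{w}$. Given $\phi$ and $\hat{w}$, we then take $h$ so small that the defect is at most $7\eta$ and that, by~(c) again, the bounds in~(i) hold in the last two stages as well.
\end{proof}

\subsection{Infinitely many round trips}

The densities of Lemma~\ref{lm:cycle} are only almost decreasing. We repair this by a scalar factor, which amounts to a change of the time variable.

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Choose positive numbers $\eta_0, \eta_1, \dots$ with $72\eta_0 \le \min\{\eps,1/2\}$ and
\begin{align} \label{eq:eta}
\eta_k \le \eta_{k-1}/2, \qquad 73\eta_{k-1} + (b-a)\Phi(8\eta_{k-1}) \le \delta(36k) \qquad (k \ge 1).
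\end{align}
The number $\eta_0$ can be taken as small as we like. Let $w_k$ be the width that Lemma~\ref{lm:cycle} provides for $\Phi(2\,\cdot)$, $\omega$ and $\eta_k$. Starting from any pulse of width $w_1$, we apply the lemma successively on the intervals $\mathcal{I}_k := [18(k-1),18k]$, each time with $\hat{w} = w_{k+1}$. We obtain a smooth density $\cH^0(\tau,\zeta)$ for $\tau \ge 0$ and an approximate solution $x^0$ with defect at most $7\sum_{k\ge1} \eta_k \le 7\eta_0$. Moreover,
\begin{align} \label{eq:return}
\cH^0(18k,\cdot) = I, \qquad \norm{x^0(18k)} = 1 \qquad (k \ge 0).
\end{align}

Let $\nu$ be a smooth function with $2\eta_k \le \nu \le 2\eta_{k-1}$ on $\mathcal{I}_k$. Since $\cH^0 \ge 1/2$, we have $\partial_\tau \cH^0 \le \nu \cH^0$. The function $\lambda(\tau) := \exp(-\int_0^\tau \nu)$ decreases to a limit $\lambda_\infty$, and
\begin{align*}
0 \le \lambda(\tau) - \lambda_\infty \le \int_\tau^\infty \nu \le 72\eta_{k-1} \qquad (\tau \in \mathcal{I}_k).
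\end{align*}
In particular, $\lambda_\infty \ge 1 - 72\eta_0 \ge \max\{1-\eps,1/2\}$. Let $\tau(t)$ solve $\dot{\tau} = \lambda(\tau)$ with $\tau(0) = 0$, and define
\begin{align*}
\cH(t,\zeta) := \lambda(\tau(t))\, \cH^0(\tau(t),\zeta), \qquad x^*(t) := x^0(\tau(t)), \qquad x_0 := x^0(0).
\end{align*}
Then $\cH(0,\cdot) = I$ and $\partial_t \cH = \lambda^2(\partial_\tau \cH^0 - \nu\cH^0) \le 0$. If $\tau(t) \in \mathcal{I}_k$, then $t \le 36k$ and
\begin{gather*}
|\cH - \lambda_\infty I| \le 73\eta_{k-1}, \qquad |\nabla\cH| \le |\nabla\cH^0| + 4\eta_{k-1}, \\
\Phi(|\nabla\cH|) \le \Phi(2|\nabla\cH^0|) + \Phi(8\eta_{k-1}).
\end{gather*}
So $\cH$ decreases to $\lambda_\infty I$, and (i) and~(ii) follow from~\eqref{eq:eta} and Lemma~\ref{lm:cycle}(i).

The residual of $x^*$ with respect to $\cH$ is $\dot{\tau}$ times the residual of $x^0$ with respect to $\cH^0$, and the jumps are the same. Hence the two defects agree. By~\eqref{eq:return}, $\limsup_{t\to\infty} \norm{x^*(t)}_t \ge \sqrt{\lambda_\infty} \ge 1-72\eta_0$. Lemma~\ref{lm:persist} therefore applies with $\eta = 72\eta_0$ and $L^2 = 1 + 1/\eps$. It gives~(iii), provided that $\eta_0$ was chosen small enough in terms of $\eps$.
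\end{proof}

\section{Some applications} \label{sect:appl}

\subsection{The threshold for general first-order systems}

The counterexample carries over to every system without internal damping in which waves travel in both directions.

\begin{cor} \label{cor:dichotomy}
Suppose that $P_0^\top = -P_0$ and that Conditions~\ref{cond:passive} and~\ref{cond:diss} hold. For $p \in [1,\infty]$, let $\mathfrak{H}_p$ be the set of densities $\cH \in C^\infty(\R^+_0 \times [a,b])$ that satisfy Condition~\ref{cond:H} and $\sup_t \norm{\nabla\cH(t,\cdot)}_{L^p(a,b)} < \infty$. Then the following are equivalent.
\begin{itemize}
\item[(i)] For every $\cH \in \mathfrak{H}_p$, the closed-loop system is input-to-state stable.
\item[(ii)] For every $\cH \in \mathfrak{H}_p$, all classical solutions of the closed-loop system with $u=0$ tend to zero.
\item[(iii)] $p \ge 2$ or $P_1$ is definite.
\end{itemize}
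\end{cor}

\begin{proof}
Theorem~\ref{thm:ISS} shows that (iii) implies~(i), and (i) implies~(ii) by definition. Now let $p < 2$ and let $P_1$ be indefinite. By Sylvester's law, there is an invertible $G_0$ such that $\tilde{P}_1 := G_0^\top P_1 G_0$ is block diagonal, its first block being the matrix $P_1$ of~\eqref{eq:string}. The function $G(\zeta) := \exp(-\zeta P_1^{-1}P_0)\, G_0$ satisfies $P_1 G' + P_0 G = 0$, and $G^\top P_1 G = \tilde{P}_1$ because $P_0$ is skew-symmetric.

Let $\cH_{\mathrm{str}}$ and $x_0$ be given by Theorem~\ref{thm:trap} with $\Phi(r) = r^p$ and $\eps = 1/2$, and put
\begin{align*}
\tilde{\cH} := \diag(\cH_{\mathrm{str}}, I_{m-2}), \qquad \cH := G \tilde{\cH} G^\top \in \mathfrak{H}_p.
\end{align*}
The substitution $\tilde{x} = G^\top x$ turns~\eqref{eq:pH} into the decoupled system $\partial_t \tilde{x} = \tilde{P}_1 \partial_\zeta (\tilde{\cH}\tilde{x})$, and it preserves $E$ and $S$. The data $\tilde{x}(0) = (x_0,0)$, $v(0) = 0$, $u=0$ give a classical solution of the closed loop, since $x_0$ is smooth and vanishes near the boundary. By Condition~\ref{cond:passive} and~\eqref{eq:controller},
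\begin{align*}
S(t) \le \int_0^t \ul{u}^\top y \le -\mathcal{P}_c(v_1(t)) - \tfrac{1}{2} v_2(t)^\top K_c v_2(t) \le 0.
\end{align*}
The last $m-2$ components of $\tilde{x}$ start from zero, so by~\eqref{eq:balance} their share of $S(t)$ is non-negative. The share of the first two components is therefore non-positive. By Theorem~\ref{thm:trap}(iii), $E(t) \ge E(0)/2$ for all $t$, and (ii) fails.
\end{proof}

\subsection{Strings and beams}

\begin{ex}
Take the string~\eqref{eq:string}, clamped at $a$, with the force $\ul{u} = T\partial_\zeta w$ at $b$ as input and the velocity $y = \partial_t w$ at $b$ as output. Condition~\ref{cond:passive}(i) holds~\cite{Sc19}, and so does Condition~\ref{cond:diss}(i), because $e(t,b) = (y,\ul{u})$. Let the coefficients satisfy Condition~\ref{cond:H} and
\begin{align*}
\sup_{s \ge 0} \int_s^{s+1} \int_a^b \big( |\nabla\rho|^2 + |\nabla T|^2 \big) \d\zeta \d t < \infty.
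\end{align*}
Then every controller as in Conditions~\ref{cond:passive}(ii) and~\ref{cond:diss}(ii) renders the string input-to-state stable. The choice $B_c = 0$ includes the static dampers $\ul{u} = u - S_c y$.

On the other hand, apply Theorem~\ref{thm:trap} with
\begin{align*}
\Phi(r) = r + \frac{r^2}{\log(\mathrm{e}+r)}, \qquad \omega(r) = r\log(\mathrm{e} + 1/r).
\end{align*}
The coefficients then converge to constants, at any prescribed rate, in $W^{1,p}(a,b)$ for every $p < 2$ and in every H\"older space of exponent less than $1$. With any controller as in Condition~\ref{cond:passive}(ii), the closed loop is uniformly globally stable by~\cite{Sc19}. Yet the origin is not even locally attractive.

Neither the limit string nor the frozen strings show any sign of this. The limit string has impedance $\sqrt{\rho T} = 1$, so the damper $\ul{u} = -y$ brings it to rest in finite time. With the same damper, the strings with frozen densities $\cH(t_0,\cdot)$ are exponentially stable uniformly in $t_0$. Indeed, for a time-independent density the bound $M \le L$ alone gives~\eqref{eq:R} with $\norm{\partial_\zeta \cH}_{L^1(\zeta_1,\zeta_2)}$ in place of the $L^2$-norm. The constants in Theorem~\ref{thm:ISS} then depend on the total variation instead of $\Gamma$, and here the total variation is at most $\delta(0)$.~$\blacktriangleleft$
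\end{ex}

\begin{ex}
The Timoshenko beam of~\cite{Sc19} has $m=4$ and $\cH = \diag(K, 1/\rho, EI, 1/I_r)$, with shear modulus $K$, mass density $\rho$, flexural rigidity $EI$ and rotatory inertia $I_r$. It is clamped at $a$, and its two inputs and two outputs are the four components of $e(t,b)$. So Conditions~\ref{cond:passive}(i) and~\ref{cond:diss}(i) hold. If the coefficients satisfy Conditions~\ref{cond:H} and~\ref{cond:H1}, then Theorem~\ref{thm:ISS} yields input-to-state stability for every controller as in Conditions~\ref{cond:passive}(ii) and~\ref{cond:diss}(ii). The two wave speeds $\sqrt{K/\rho}$ and $\sqrt{EI/I_r}$ may cross each other arbitrarily often as the beam ages.~$\blacktriangleleft$
\end{ex}

\end{document}
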